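# Approximating the One-Warehouse Multi-Retailer problem under storage capacities and arbitrary holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic One-Warehouse Multi-Retailer (OWMR) problem when holding costs are arbitrary nondecreasing functions of the stock. Infinite values are allowed, so any location may have a hard storage capacity. Orders are uncapacitated and incur fixed costs, which are stationary at the retailers. We reduce the problem to a single warehouse cycle at an additive loss of 2 in the guarantee.

This gives a $(3+\varepsilon)$-approximation when the warehouse has linear holding costs and a constant capacity. We obtain $32+\varepsilon$ for any warehouse holding costs if those of the retailers are convex, and $22+\varepsilon$ for any retailer holding costs if those of the warehouse are subadditive. Without either assumption, a randomized algorithm achieves $O(\log T)$ over $T$ periods. A matching logarithmic hardness bound holds for concave retailer costs when the warehouse has time-varying capacities and ordering costs.

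*Key words:* approximation algorithms, multi-echelon inventory, lot-sizing, storage capacity, knapsack-cover inequalities

---

## 1. Introduction

In the OWMR problem, one warehouse buys a product and ships it to $N$ retailers, whose demands over $T$ periods are known. Each location pays for the orders it places and the stock it keeps. We look for a cheapest plan that meets every demand on time.

Our subject is what happens when space at the warehouse is limited, or becomes more expensive as it fills. The retailers then compete for that space. One of them may have to accept goods early, at a high holding cost, only to make room for the others. Hence we cannot decide retailer by retailer where stock should be kept.

**Literature review.** The problem is NP-hard (Arkin et al. 1989). Levi et al. (2008b) gave a 1.8-approximation for holding costs that are additive over units.

The closest work to ours is that of Gayon et al. (2017). Their *split & uncross* algorithm is a 2-approximation for nonlinear holding costs under two assumptions. First, the warehouse cost is subadditive. Second, the retailers can be partitioned into those where storage is always dearer than at the warehouse and those where it is always cheaper at the margin. A storage capacity at the warehouse generally violates both assumptions. Stauffer (2018) obtained a $(2k-1)$-approximation for $k$ echelons, also under assumptions on how holding costs evolve through the network.

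Inventory bounds go back to Love (1973). With one retailer, they have been studied through exact algorithms and complexity results by Jaruphongsa et al. (2004) and Phouratsamay et al. (2018). Levi et al. (2008a) and Li (2017) approximate single-echelon problems with a shared capacity on *orders*, which is a different constraint. We know of no earlier guarantee for the OWMR problem with limited storage at the warehouse.

**Contributions of this work.** We keep fixed ordering costs, stationary at the retailers, and assume only that holding costs are nondecreasing. None of our results needs a partition of the retailers.

| Warehouse holding costs | Retailer holding costs | Result |
|---|---|---|
| linear, with a constant capacity | arbitrary | $3+\varepsilon$ (Theorem 2) |
| subadditive | arbitrary | $22+\varepsilon$ (Theorem 3) |
| arbitrary | convex | $32+\varepsilon$ (Theorem 4) |
| arbitrary | arbitrary | $O(\log T)$, randomized (Theorem 5) |
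| time-varying capacity only | concave | NP-hard within $c\ln T$, $c<1$ (Theorem 6) |

The last line uses time-varying warehouse ordering costs and demands encoded in binary.

Theorem 4 is the main result. It covers hard, time-varying storage capacities at all locations at once, and it violates none of them. Together, the theorems settle up to constant factors the four combinations of convex or concave costs at the two echelons. Three of them admit a constant guarantee, while the threshold for a convex warehouse with concave retailers is logarithmic.

We borrow the synchronization of orders in §3 from Gayon et al. (2017), and knapsack-cover inequalities from Carr et al. (2000). Passing from a relaxation to a residual covering problem follows Bansal and Pruhs (2014). The covering algorithm of Appendix A is that of Bar-Noy et al. (2001) and Cheung et al. (2017).

Section 2 defines the model, and §3 gives the reduction to one cycle. The constant guarantees for nonlinear warehouse costs are proved in §4, and the logarithmic bounds in §5.

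## 2. Model and notation

The warehouse has index $0$ and the retailers have indices $1,\dots,N$. Demands are integers, and $D_i(t)$ is the total demand of retailer $i$ in periods $1,\dots,t$. We assume that $T\ge2$ and that some demand is positive.

**Holding costs.** Location $i$ pays $h^i_t(x)$ for ending period $t$ with $x$ units. Each $h^i_t$ is nondecreasing, takes values in $\mathbb Z_{\ge0}\cup\{\infty\}$, and vanishes at $0$. It is given by an evaluation oracle.

A cost is *convex* if its increments are nondecreasing. A linear cost that becomes infinite above a capacity is an example. A cost is *subadditive* if $h(x+y)\le h(x)+h(y)$, which holds for every concave cost.

**Procurement costs.** An order costs $K^i$ at retailer $i$, and $K^0_t$ at the warehouse in period $t$. These are nonnegative integers. Running times are polynomial in $N$, $T$, $1/\varepsilon$ and the bit length of the demands and finite costs.

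**Policies.** We describe a policy by the cumulative quantities $R_i(t)$ received at each location. These are nondecreasing integer sequences with $R_i(0)=0$. Location $i$ *orders* in period $t$ if $R_i(t)>R_i(t-1)$.

The stock of retailer $i$ is $R_i(t)-D_i(t)$, and that of the warehouse is $R_0(t)-\sum_{i\ge1}R_i(t)$. Stocks must be nonnegative, and zero in period $T$. The optimal cost is denoted by $\mathscr C^*$. It is finite, since ordering just in time needs no storage.

## 3. A reduction to one warehouse cycle

### 3.1. Decomposition into subproblems

We use two families of subproblems.

**The retailer problems.** Retailer $i$ is considered alone, with its holding costs and the doubled ordering cost $2K^i$. Let $Z_i$ be an optimal sequence of cumulative receipts. Once the ordering periods are fixed, it is best for each order to cover exactly the demand until the next one. Thus $Z_i$ is found by a shortest path computation.

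**The cycle problems.** For $a\le b$, a *trajectory* of retailer $i$ on the cycle $[a,b]$ is a nondecreasing integer sequence with
$$D_i(t)\le R_i(t)\le D_i(b)\qquad(a\le t\le b).$$
Its cost is its holding cost plus $K^i$ for each order in $(a,b]$. The order in period $a$ is free. The cycle problem chooses one trajectory per retailer to minimize the sum of their costs and of
$$\sum_{t=a}^b h^0_t\Big(\sum_{i\ge1}\big(D_i(b)-R_i(t)\big)\Big).$$
Let $\Gamma(a,b)$, possibly infinite, be its optimal value.

A *calendar* is a partition of $[a_1,T]$ into cycles, where no demand occurs before $a_1$.

**Lemma 1.** *The optimal values of the retailer problems add up to at most $2\mathscr C^*$. Moreover, some calendar satisfies $\sum_{[a,b]}\big(K^0_a+\Gamma(a,b)\big)\le\mathscr C^*$.*

*Proof.* Let $R^*$ be an optimal policy. Each $R^*_i$ is feasible for its retailer problem, which gives the first claim.

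For the second, start a cycle at each warehouse order of $R^*$. On a cycle $[a,b]$, use the trajectories $\min\{R^*_i(t),D_i(b)\}$. Truncation creates no order in $(a,b]$ and increases no retailer stock. Since $R^*_0$ is constant on the cycle,
$$\sum_{i\ge1}\big(D_i(b)-R^*_i(t)\big)^+\le\sum_{i\ge1}\big(R^*_i(b)-R^*_i(t)\big)\le R^*_0(t)-\sum_{i\ge1}R^*_i(t).$$
So the warehouse cost does not increase either. □

### 3.2. Uncrossing the solutions

Concatenating cycle solutions could make every retailer order in every cycle. We avoid this by using a retailer's cycle trajectory only where $Z_i$ can pay for it.

**Uncrossing algorithm.** The input is a calendar and a solution for each of its cycles. Call a cycle $[a,b]$ *active* for retailer $i$ if $Z_i$ orders in $(a,b]$, and *passive* otherwise.

1. Before the first cycle, set all receipts to zero.
2. On a cycle active for $i$, let $R_i$ be its trajectory in the cycle solution.
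3. On a maximal run of cycles passive for $i$, ending in period $e$, set $R_i(t)=\min\{Z_i(t),D_i(e)\}$.
4. On each cycle $[a,b]$, set $R_0(t)=\sum_{i\ge1}R_i(b)$.

**Lemma 2.** *The output is a feasible policy. Its cost is at most the total value of the retailer problems, plus the costs of the cycle solutions, plus $\sum_{[a,b]}K^0_a$.*

*Proof.* On each active cycle and each passive run, $R_i$ is nondecreasing, is at least $D_i$, and equals $D_i$ in the last period. The pieces therefore form a feasible sequence. The stock of retailer $i$ is that of the cycle solution on active cycles, and at most that of $Z_i$ on passive ones.

Orders after the first period of a cycle occur only in active cycles, where the cycle solution pays for them. An order at the start $a$ of a cycle requires one of the following:

- this cycle or the preceding one is active;
- $Z_i$ orders in period $a$;
- $a=a_1$ and $Z_i$ has ordered earlier.

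Each order of $Z_i$ accounts for at most two such starts, and it was charged $2K^i$.

Finally, the warehouse orders only at the starts of cycles. Since $R_i$ is constant on a passive cycle, the warehouse stock is the sum of $D_i(b)-R_i(t)$ over the retailers for which the cycle is active. This is at most the stock in the cycle solution. □

### 3.3. Performance guarantees

**Theorem 1.** *For any nondecreasing holding costs, a $\rho$-approximation for the cycle problem yields a $(\rho+2)$-approximation for the OWMR problem. The same holds for guarantees in expectation.*

*Proof.* Solve the $O(T^2)$ cycle problems approximately. Give $[a,b]$ a length equal to $K^0_a$ plus the cost found, and compute a shortest calendar. By Lemma 1, its (expected) length is at most $\rho\,\mathscr C^*$. Lemmas 1 and 2 conclude. □

From now on we work in one cycle. We number its periods $1,\dots,n$ and subtract the earlier demand from all cumulative quantities. Write $Q_i=D_i(n)$ and $Q=\sum_iQ_i$, so that the warehouse stock is $Q-\sum_{i\ge1}R_i(t)$.

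To handle large demands, we restrict the values of the trajectories. Consider the thresholds $0,1,1+\varepsilon,(1+\varepsilon)^2,\dots$, up to the first one exceeding every finite holding cost. For each threshold $\theta$, binary search finds the largest $x(i,t,\theta)\le Q$ whose cost under $h^i_t$ is at most $\theta$.

The *grid* of retailer $i$ consists of the values $\min\{Q_i,D_i(t)+x(i,t,\theta)\}$ over all $t$ and $\theta$. The grid of the warehouse consists of the values $x(0,t,\theta)$. All grids have polynomial size.

**Lemma 3.** *Rounding a trajectory of finite cost up to its grid creates no order, and multiplies its holding cost by at most $1+\varepsilon$. The same bound holds for rounding up a warehouse stock.*

*Proof.* The same nondecreasing map is applied in every period, so no order appears. In period $t$, let $\theta$ be the smallest threshold that is at least the current holding cost. The rounded stock is at most $x(i,t,\theta)$, and $\theta$ is at most $1+\varepsilon$ times that cost. □

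Grid trajectories are paths in a layered graph whose nodes are pairs (period, grid value). We omit nodes with negative stock or infinite cost.

**Theorem 2.** *Suppose that $h^0_t(x)=c_tx$ for $x\le U$ and $h^0_t(x)=\infty$ for $x>U$. For arbitrary nondecreasing retailer holding costs, the OWMR problem has a $(3+\varepsilon)$-approximation.*

*Proof.* Warehouse stock does not increase during a cycle. The capacity is therefore equivalent to the single constraint $\sum_iR_i(1)\ge Q-U$.

Charge $\sum_tc_t(Q_i-R_i(t))$ to retailer $i$. For each grid value of $R_i(1)$, a shortest path gives the cheapest grid trajectory with that initial value. It remains to choose one initial value per retailer, subject to the constraint on their sum.

This is a multiple-choice knapsack cover problem, and the usual scheme solves it within $1+\varepsilon$. One guesses the largest cost $F$ used, discards dearer choices, rounds costs up to multiples of $\varepsilon F/N$, and computes by dynamic programming the largest sum attainable at each cost.

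Rounding trajectories up only lowers the warehouse stock. By Lemma 3, we have solved the cycle problem within $(1+\varepsilon)^2$. Apply Theorem 1 and rescale $\varepsilon$. □

## 4. Extension to nonlinear warehouse costs

When warehouse costs are nonlinear or capacities vary, every period of the cycle can constrain the retailers. We use one relaxation for all the remaining cases.

### 4.1. A relaxation and a baseline solution

A *fractional solution* has two parts.

- Each retailer has a unit flow through its layered graph. We view this flow as a random trajectory $X_i$, and write $\Lambda_i$ for its expected cost.
- Each period has a random *allowance* $X_0(t)$, supported on warehouse grid values of finite cost. We write $\Lambda_0=\sum_t\mathbb E\,h^0_t(X_0(t))$.

The objective $\Lambda=\sum_{i\ge0}\Lambda_i$ is linear in the flows and probabilities.

By Lemma 3, a cycle problem of finite value $\Gamma$ has a deterministic solution of this form with $\Lambda\le(1+\varepsilon)\Gamma$ and $\sum_{i\ge0}X_i(t)\ge Q$ for all $t$. This solution satisfies the knapsack-cover inequality
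$$\sum_{i=0}^N\mathbb E\min\big\{(X_i(t)-b_i)^+,\,r\big\}\ge r \tag{1}$$
for every $t$ and all nonnegative integers $b_0,\dots,b_N$ with $r=Q-\sum_ib_i>0$.

**The baseline.** For a random variable $X$ with finite support, let $q(X)$ be the largest $q$ such that $\Pr(X\ge q)\ge1/10$. Then $\Pr(X>q(X))<1/10$. Set $B_0(t)=q(X_0(t))$.

For retailer $i$, let $y_i(s)$ be the probability that $X_i$ orders in period $s\ge2$. Period $1$ is a *checkpoint* of $i$. After a checkpoint $c$, the next one is the first $c'$ with $\sum_{c<s\le c'}y_i(s)\ge1/10$, if there is one. A *segment* runs from a checkpoint to the period before the next checkpoint, or to $n$. On the segment starting at $c$, set
$$B_i(t)=q(X_i(c)).$$
The quantity that the baseline leaves without a place is
$$r(t)=Q-\sum_{i\ge0}B_i(t).$$

**Lemma 4.** *For $i\ge1$, $B_i$ is a trajectory of cost at most $10\Lambda_i$, even if it pays for an order at every checkpoint after period 1. It satisfies $\Pr(X_i(t)>B_i(t))<1/5$. Moreover, $\sum_th^0_t(B_0(t))\le10\Lambda_0$.*

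*Proof.* Quantiles of $X_i(c)$ do not decrease with $c$, so $B_i$ is nondecreasing. Let $t$ lie in the segment starting at $c$. With probability above $9/10$ there is no order in $(c,t]$, in which case $X_i(c)=X_i(t)\ge D_i(t)$. This gives $B_i(t)\ge D_i(t)$ and the bound $1/5$.

There are at most $10\sum_sy_i(s)$ checkpoints after period 1. For every $i\ge0$, we have $X_i(t)\ge B_i(t)$ with probability at least $1/10$. The holding cost of the baseline is thus at most ten times the expected one. □

**Lemma 5.** *If $\Gamma$ is finite, we can find in polynomial time a fractional solution with $\Lambda\le(1+\varepsilon)\Gamma$ that satisfies (1) with $b_i=B_i(t)$ in every period where $r(t)>0$.*

*Proof.* We follow Carr et al. (2000). For an integer $v$, run the ellipsoid method on the polytope of fractional solutions that satisfy $\Lambda\le v$ and all inequalities (1).

At each queried point, first check the explicit constraints. Then compute its baseline and check the at most $n$ inequalities in the statement. Return a violated inequality if there is one, and otherwise accept the point.

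In polynomial time, a point is accepted or the polytope is shown to be empty. It is nonempty for $v\ge\lfloor(1+\varepsilon)\Gamma\rfloor$, so binary search on $v$ finishes the proof. □

We fix such a solution from now on. If the search accepts no point, the cycle is given infinite length. The warehouse term in (1) is at most $r(t)/10$, so
$$\sum_{i\ge1}\mathbb E\min\big\{(X_i(t)-B_i(t))^+,\,r(t)\big\}\ge\tfrac9{10}\,r(t)\qquad\text{whenever }r(t)>0. \tag{2}$$

### 4.2. Subadditive costs at the warehouse

**Theorem 3.** *If the warehouse holding costs are subadditive, the OWMR problem has a $(22+\varepsilon)$-approximation for arbitrary nondecreasing retailer holding costs.*

*Proof.* Use the trajectories $B_i$. The warehouse stock is
$$W=\sum_{i\ge1}(Q_i-B_i(t))=B_0(t)+r(t).$$
If $r(t)>0$, then (2) and Lemma 4 give $\frac9{10}r(t)\le\frac15W$, and hence $r(t)\le\frac27B_0(t)$.

In all cases, subadditivity and monotonicity give $h^0_t(W)\le2h^0_t(B_0(t))$. The cycle solution therefore costs at most $20\Lambda$. Apply Theorem 1 and rescale $\varepsilon$. □

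### 4.3. Arbitrary costs at the warehouse, convex costs at the retailers

We can no longer exceed the allowance $B_0(t)$, even by one unit. The retailers must absorb all of $r(t)$:
$$\sum_{i\ge1}\big(R_i(t)-B_i(t)\big)\ge r(t)\qquad\text{for all }t. \tag{3}$$

The excess of $X_i$ over $B_i$ has two sources. Some of it is already present at the last checkpoint. Convexity lets us replace this part by a deterministic average, with no new order. The rest arrives within the current segment, and we obtain it from an interval covering problem.

Extend the retailer costs linearly between integers, and set
$$g^i_t(z)=h^i_t\big((z-D_i(t))^+\big).$$
This function is convex and nondecreasing. We allow fractional trajectories until the last step.

**Averaging at the checkpoints.** On the segment of retailer $i$ starting at $c$, define
$$M_i(t)=B_i(t)+10\,\mathbb E\big(X_i(c)-B_i(t)\big)^+.$$

**Lemma 6.** *$M_i$ is a fractional trajectory of cost at most $10\Lambda_i$.*

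*Proof.* Let $F_t^{-1}$ be the quantile function of $X_i(t)$. By the definition of $B_i$,
$$M_i(t)=10\int_{9/10}^1F_c^{-1}(\theta)\,d\theta.$$
Thus $M_i$ is nondecreasing, lies between $B_i$ and $Q_i$, and changes only at checkpoints. Jensen's inequality and $F_c^{-1}\le F_t^{-1}$ give
$$g^i_t(M_i(t))\le10\int_{9/10}^1g^i_t\big(F_t^{-1}(\theta)\big)\,d\theta\le10\,\mathbb E\,g^i_t(X_i(t)).$$
The checkpoints were counted in Lemma 4. □

Call a period *short* if the trajectories $M_i$ violate (3) in it.

**Additional shipments.** Consider an arc of retailer $i$ with positive flow that goes from value $\ell'$ in period $s-1$ to value $\ell$ in period $s$. Suppose that $s$ is not a checkpoint and that
$$u=\ell-\max\{\ell',B_i(s)\}>0.$$
This arc defines a *shipment* $j$, which raises the trajectory to at least $B_i(s)+u$ from period $s$ on. We attach the following data to it:

- its *probability* $\pi_j$, the flow on the arc;
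- its *interval* $I_j$, from $s$ to the end of the segment;
- its *size* $\sigma_j$, the largest power of two not exceeding $u$;
- its *price* $p_j=K^i+\sum_{t\ge s}\big(g^i_t(\ell)-g^i_t(\ell')\big)$.

The price is finite, because the arc lies on a trajectory of finite cost.

**Lemma 7.** *We have $\sum_j\pi_jp_j\le\Lambda$. Applying any set of shipments to the trajectories $M_i$ increases their cost by at most the sum of the prices.*

*Proof.* Fix a realization of $X_i$ and a period $t$. Over its orders in periods $s\le t$, the differences $g^i_t(\ell)-g^i_t(\ell')$ telescope to at most $g^i_t(X_i(t))$. Taking expectations and adding the ordering costs gives the first claim.

Each shipment adds at most one order. In period $t$, the new value is either $M_i(t)$, or $B_i(s)+u$ for some applied shipment with $s\le t$. In the second case,
$$\begin{aligned}g^i_t(B_i(s)+u)-g^i_t(M_i(t))&\le g^i_t(B_i(s)+u)-g^i_t(B_i(s))\\&\le g^i_t(\ell)-g^i_t(\ell-u)\\&\le g^i_t(\ell)-g^i_t(\ell').\end{aligned}$$
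The first step uses $B_i(s)\le M_i(t)$. The second uses convexity and $\ell-u\ge B_i(s)$, and the third uses $\ell-u\ge\ell'$. □

A *group* consists of the shipments with the same retailer, segment and size. Its intervals have a common right end, and its probabilities add up to less than $1/10$.

Given a selection of shipments, a group is *present* in period $t$ if one of its selected intervals contains $t$. The *coverage* of $t$ is the sum of the sizes of the groups present. The next lemma is proved in Appendix A.

**Lemma 8.** *Let $\delta(t)\ge0$ be requirements and $w_j\ge0$ be weights. Suppose that for every $t$, and every set $G$ of groups whose total size $\sigma(G)$ is less than $\delta(t)$,*
$$\sum_{j:\ t\in I_j,\ \mathrm{group}(j)\notin G}w_j\min\{\sigma_j,\ \delta(t)-\sigma(G)\}\ge\delta(t)-\sigma(G). \tag{4}$$
*Then we can find in polynomial time a selection of price at most $4\sum_jw_jp_j$ that gives every period $t$ coverage at least $\delta(t)$.*

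**Lemma 9.** *Condition (4) holds with $w_j=5\pi_j$, where $\delta(t)=2r(t)$ in short periods and $\delta(t)=0$ otherwise.*

*Proof.* Let $t$ be short and write $r=r(t)$, which is positive. For retailer $i$, let $c_i$ be the checkpoint of the segment containing $t$. In every realization, $(X_i(t)-B_i(t))^+$ equals $(X_i(c_i)-B_i(t))^+$ plus the amounts $u$ of the shipment arcs used in $(c_i,t]$.

Since $t$ is short, the first terms have total expectation below $r/10$. The map $x\mapsto\min\{x,r\}$ is subadditive, and a size is at least half the corresponding amount. Hence (2) gives
$$\sum_{j:\,t\in I_j}\pi_j\min\{\sigma_j,r\}\ge\tfrac12\big(\tfrac9{10}-\tfrac1{10}\big)r=\tfrac25r.$$

Let $\sigma(G)=\alpha r$ with $0\le\alpha<2$. The groups in $G$ contribute at most $\alpha r/10$ to this sum. Over the remaining shipments,
$$\sum_j w_j\min\{\sigma_j,r\}\ge(2-\alpha/2)\,r.$$

Now replace the truncation level $r$ by $(2-\alpha)r$. If $\alpha\le1$, the sum does not decrease, so it is at least $(2-\alpha)r$. If $\alpha>1$, each term keeps at least the fraction $2-\alpha$ of its value, and $2-\alpha/2\ge1$. In both cases (4) follows. □

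**Theorem 4.** *If the retailer holding costs are convex, the OWMR problem has a $(32+\varepsilon)$-approximation for arbitrary nondecreasing warehouse holding costs. In particular, this holds for linear costs with hard, time-varying storage capacities at all locations.*

*Proof.* Select shipments using Lemmas 8 and 9, and apply them to the trajectories $M_i$. Call the result $R_i$.

In a given period $t$, the groups of retailer $i$ that are present have distinct powers of two as sizes. The largest is at least half of their sum, and $R_i(t)-B_i(t)$ is at least this largest size. Coverage $2r(t)$ therefore gives (3) in short periods. In the other periods, (3) already held.

The warehouse stock is thus at most $B_0(t)$. By Lemmas 4, 6, 7 and 8, the cost of the trajectories plus $\sum_th^0_t(B_0(t))$ is at most $10\Lambda+20\Lambda$.

It remains to make the quantities integral. Fix the ordering periods, bound the warehouse stock by $B_0(t)$, and minimize the retailer holding costs. This is a flow problem in the time-expanded network, with integer data and separable convex costs whose breakpoints are integers. It has an integral optimum that can be found in polynomial time (Ahuja et al. 1993, Chapter 14).

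We obtain a cycle solution of cost at most $30\Lambda$. Apply Theorem 1 and rescale $\varepsilon$. □

## 5. Extension to arbitrary holding costs

### 5.1. A logarithmic guarantee

Without convexity, averaging trajectories can be expensive. We can still take their pointwise maximum, which is a trajectory costing at most the sum of their costs. This permits randomized rounding in the manner of Kolliopoulos and Young (2005).

**Theorem 5.** *For arbitrary nondecreasing holding costs, a randomized algorithm with polynomial expected running time finds a feasible policy of expected cost $O(\log T)\,\mathscr C^*$.*

*Proof.* Start the cycle solution at $R_i=B_i$. In each round, draw two independent copies of every $X_i$, independently across retailers and rounds. Replace $R_i$ by the pointwise maximum of itself and these two copies. Stop when (3) holds.

Fix a round and a period with $r=r(t)>0$. Let $Y_i$ be the larger of the two sampled values of $\min\{(X_i(t)-B_i(t))^+/r,\,1\}$.

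If one sample exceeds a given $z\ge0$ with probability $p$, then $p<1/5$ by Lemma 4. The larger sample exceeds $z$ with probability $2p-p^2\ge\frac95p$. Integrating over $z$ and using (2), we find that $Y=\sum_iY_i$ has mean $\mu\ge1.62$.

The $Y_i$ are independent and lie in $[0,1]$, so $Y$ has variance at most $\mu$. By Cantelli's inequality,
$$\Pr(Y\ge1)\ge\frac{(\mu-1)^2}{\mu+(\mu-1)^2}>\frac16.$$
When $Y\ge1$, period $t$ satisfies (3) from that round on. The expected number of rounds is therefore $O(\log T)$.

The trajectories drawn in one round have expected total cost at most $2\Lambda$. By Wald's identity and Lemma 4, the final cycle solution has expected cost $O(\log T)\Lambda$. Apply Theorem 1 with $\varepsilon=1$ in Lemma 5. □

### 5.2. A matching lower bound

For every $c<1$, it is NP-hard to approximate set cover on $m$ elements within $c\ln m$ (Dinur and Steurer 2014).

**Theorem 6.** *For every $c<1$, it is NP-hard to approximate the OWMR problem within $c\ln T$. This holds with concave retailer holding costs, free retailer orders, and free warehouse storage up to a capacity. The warehouse capacities and ordering costs vary over time, and demands are encoded in binary.*

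*Proof.* Let $E_1,\dots,E_N$ be sets whose union is $\{1,\dots,m\}$, with $m\ge2$. Put $T=m+1$ and $\beta=m^2N^3$. Retailer $i$ represents $E_i$ and has a single demand of $\beta^m$ units, in period $T$.

A warehouse order costs $0$ in period 1 and $N$ afterwards. In period $t\le m$, the warehouse capacity is $N\beta^m-\beta^t$, and retailer $i$ has the concave holding cost
$$h^i_t(x)=\mathbf 1[t\notin E_i]\,\frac{x}{m^2N\beta^{t-1}}+\mathbf 1[t=m\text{ and }x>0].$$
Holding costs in period $T$ are zero. The costs can be scaled to integers, and the instance has polynomial size.

Suppose that a cover of size $\kappa$ exists. Let the warehouse order everything in period 1. For a set $E_i$ in the cover and $t\le m$, put $R_i(t)=\beta^e$, where $e$ is the largest element of $E_i$ not exceeding $t$. If there is no such element, put $R_i(t)=0$. Ship all remaining units in period $T$.

In period $t\le m$, some retailer holds $\beta^t$ units, so the capacity is respected. A retailer with $t\notin E_i$ holds at most $\beta^{t-1}$ units. The policy therefore costs at most $\kappa+1/m$.

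Conversely, consider a policy of cost $C<N$. The warehouse must order everything in period 1. In each period $t\le m$, the capacity then forces some retailer $i$ to hold at least $\beta^t/N$ units.

If $t\notin E_i$, this costs at least $\beta/(m^2N^2)=N$, which is impossible. Hence $t\in E_i$. This retailer still has stock in period $m$ and pays the unit charge there. The retailers that pay this charge thus form a cover of size at most $C$. If $C\ge N$, all the sets together form such a cover.

A $\rho$-approximation for the OWMR problem therefore gives a $(1+1/m)\rho$-approximation for set cover. Since $T=m+1$, the theorem follows. □

## 6. Perspectives

Neither assumption of Gayon et al. (2017) on the holding costs is necessary for a constant guarantee. The partition of the retailers can always be dropped, and subadditivity at the warehouse can be exchanged for convexity at the retailers. Where their assumptions hold, their algorithm remains faster than ours and has a better guarantee.

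We have not optimized the constants of §4, and a combinatorial version of Theorem 4 would be useful. We also do not know whether Theorem 6 survives when the warehouse ordering cost is stationary. Finally, our capacities limit stock. A hard limit on warehouse *orders* prevents cycles from being supplied independently, and our methods do not cover it.

## Appendix A: Proof of Lemma 8, §4.3

Start with an empty selection. The *deficit* of a period is its requirement minus its coverage.

At step $k$, let $A_k$ be the current selection, and let $t_k$ be a period of largest deficit $d_k$. Stop if $d_k\le0$. Call shipment $j$ *eligible* if $t_k\in I_j$ and its group is not present in $t_k$. By (4), an eligible shipment exists.

Raise a variable $z_k$ from zero, crediting each eligible $j$ with $z_k\min\{\sigma_j,d_k\}$. As soon as the total credit of an eligible shipment reaches its price, select that shipment and end the step. Each step selects a new shipment, so the process terminates.

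Afterwards, examine the selected shipments in reverse order, and remove each one whose removal leaves all requirements met. Let $F$ be the final selection.

No credit exceeds the corresponding price. Applying (4) at each step to the groups present in $t_k$ gives
$$\sum_kz_kd_k\le\sum_jw_jp_j.$$
Every member of $F$ is fully credited. It therefore suffices to show that, for the set $F_k$ of members of $F$ eligible at step $k$,
$$\sum_{j\in F_k}\min\{\sigma_j,d_k\}\le4d_k. \tag{5}$$

Take $j\in F_k$. It was selected at step $k$ or later. When it was examined for removal, the selection still contained $A_k\cup F$. Hence $(A_k\cup F)\setminus\{j\}$ fails the requirement of some period $\tau_j\in I_j$. No other interval of the same group in $A_k\cup F$ contains $\tau_j$. Since the intervals of a group are nested, the members of $F_k$ belong to distinct groups.

First consider the members with $\tau_j\le t_k$, and let $j_0$ have the latest $\tau_j$ among them. The interval of every other such member contains $\tau_{j_0}$. Its group is not present there under $A_k$, because the common right end would then make it present in $t_k$ as well.

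The requirement of $\tau_{j_0}$ fails without $j_0$. So the sizes of these other members add up to less than the deficit of $\tau_{j_0}$ under $A_k$, which is at most $d_k$. Including $j_0$, this class contributes at most $2d_k$ to (5).

Now consider the members with $\tau_j>t_k$, and let $j_0$ have the earliest $\tau_j$. Again, the interval of every other such member $j$ contains $\tau_{j_0}$. Its group is not present there under $A_k$, because it would then be present in $\tau_j$. This class also contributes at most $2d_k$, which proves (5). □

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows* (Prentice Hall).

Arkin E, Joneja D, Roundy R (1989) Computational complexity of uncapacitated multi-echelon production planning problems. *Oper. Res. Letters* 8:61–66.

Bansal N, Pruhs K (2014) The geometry of scheduling. *SIAM J. Comput.* 43(5):1684–1698.

Bar-Noy A, Bar-Yehuda R, Freund A, Naor J, Schieber B (2001) A unified approach to approximating resource allocation and scheduling. *J. ACM* 48(5):1069–1090.

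Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 106–115.

Cheung M, Mestre J, Shmoys DB, Verschae J (2017) A primal-dual approximation algorithm for min-sum single-machine scheduling problems. *SIAM J. Discrete Math.* 31(2):825–838.

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *Proc. STOC*, 624–633.

Gayon JP, Massonnet G, Rapine C, Stauffer G (2017) Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Math. Oper. Res.* 42(3). doi:10.1287/moor.2016.0830.

Jaruphongsa W, Çetinkaya S, Lee CY (2004) Warehouse space capacity and delivery time window considerations in dynamic lot-sizing for a simple supply chain. *Int. J. Production Economics* 92(2):169–180.

Kolliopoulos SG, Young NE (2005) Approximation algorithms for covering/packing integer programs. *J. Comput. System Sci.* 71(4):495–505.

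Levi R, Lodi A, Sviridenko M (2008a) Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Math. Oper. Res.* 33:461–474.

Levi R, Roundy R, Shmoys D, Sviridenko M (2008b) A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Sci.* 54:763–776.

Li S (2017) Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. *Proc. SODA*. arXiv:1610.02056.

Love SF (1973) Bounded production and inventory models with piecewise concave costs. *Management Sci.* 20(3):313–318.

Phouratsamay SL, Kedad-Sidhoum S, Pascual F (2018) Two-level lot-sizing with inventory bounds. *Discrete Optimization* 30:1–19.

Stauffer G (2018) Approximation algorithms for k-echelon extensions of the one warehouse multi-retailer problem. *Math. Methods Oper. Res.* doi:10.1007/s00186-018-0642-4.
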